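# An Approximation Scheme and an Incentive Compatible Mechanism for Sequential Crowdsourcing with Assured Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester must label a binary task with error probability at most $\alpha$. Her workers differ in quality and cost, and each can be asked once. The assured accuracy bandit of Jain et al. looks for the cheapest fixed set of workers that meets this target. A protocol that chooses each worker after seeing the earlier labels can be cheaper by an unbounded factor, but its natural dynamic program has exponentially many states.

We give a polynomial-time approximation scheme against the best such protocol. For every fixed $\varepsilon>0$, it returns a protocol with error at most $(1+\varepsilon)\alpha$ and expected cost within $1+\varepsilon$ of the optimum. The qualities, the costs and the target are unrestricted, and $\alpha$ may be exponentially small. Without slack in $\alpha$, the optimum is NP-hard to approximate within any factor. The scheme rests on a structure theorem: similar workers can be asked in a fixed order at almost no loss.

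For unknown qualities and private costs, we give a polynomial-time, ex-post incentive compatible mechanism. With any fixed additive tolerance in accuracy, it has logarithmic regret against the best sequential protocol and needs no separation assumption.

## 1 Introduction

A clinic sends each of its scans to outside readers, who say whether the scan is abnormal. Trainees are cheap and often wrong, while specialists are expensive and rarely wrong. The clinic has promised a certain error rate and wants to keep that promise cheaply. It could send every scan to the same panel. It would do better to ask two trainees first and call a specialist only when they disagree. With hundreds of readers, however, it is unclear whom to ask next and when to stop.

Jain, Gujar, Bhat, Zoeter and Narahari [1] introduced the assured accuracy bandit (AAB) for problems of this kind. They showed how to learn qualities and elicit costs while meeting the target on each task. Their benchmark is the best fixed panel. Their polynomial-time implementation replaces the error probability by a Hoeffding bound and then loses a factor of two in cost. This leaves the underlying question open: can one efficiently find the cheapest way for a given crowd to deliver a given accuracy?

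Three features make the question difficult.

* Workers are used up, so asymptotic results that keep sampling the most efficient source do not apply.
* Costs may span exponentially many scales, so very rare histories can dominate the expected cost.
* Evidence can be reversed by later labels. The usual device of restarting an optimal policy at each cost scale then counts its errors more than once.

We handle the last two by measuring, at each scale, only the part of the error penalty that further labels could remove.

### 1.1 Contributions

Let $\mathrm{OPT}(\alpha)$ be the least expected cost of an adaptive, randomized protocol with error at most $\alpha$.

**Non Strategic Version**

* We compute a protocol with cost at most $(1+\varepsilon)\mathrm{OPT}(\alpha)$ and error at most $(1+\varepsilon)\alpha$. The time is $n^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length (Theorem 4.1).
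* The same algorithm approximates the soft constraint objective, cost plus $\lambda$ times error, within $1+\varepsilon$ for every $\lambda$.
* We prove that similar workers can be put in a fixed order. The similarity required depends only on $\varepsilon$ (Theorem 4.2).

**Strategic Version**

* For every fixed $\delta>0$, we give an efficient, ex-post incentive compatible and individually rational learning mechanism. With probability $1-\mu$, each of $T$ tasks has error at most $\alpha+\delta$, and the total cost is at most $T\cdot\mathrm{OPT}(\alpha)+\mathrm{poly}(n/\delta)\ln(2/\mu)$ (Theorem 5.1).

To our knowledge, Theorem 4.1 is the first approximation scheme for optimal adaptive testing of a binary hypothesis with heterogeneous, noisy, non-repeatable tests.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat the non strategic and strategic versions. Section 6 discusses practical aspects, and Section 7 concludes.

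## 2 Related Work

#### Worker Selection in Crowdsourcing

Ho et al. [2] assign tasks under a Hoeffding-type accuracy constraint. Abraham et al. [3] query crowds sequentially, but a crowd can be sampled without limit. Cao et al. [4] and Zheng et al. [5] study the choice of a fixed jury. The latter show that the accuracy of Bayesian voting is NP-hard to compute.

#### Sequential Testing

Chernoff [6], Naghshvar and Javidi [7] and Li et al. [8] give asymptotically optimal rules for repeatable tests. For repeatable unit-cost tests and two hypotheses, Gan et al. [9] obtain the ratio $O(s^{-1}\log(1/\alpha))$, where $s$ is a separation parameter. Non-repeatable tests arise in value-of-information problems. There, Heckerman et al. [10] give a normal approximation, and Golovin et al. [11] and Chen et al. [12] give greedy rules with instance-dependent guarantees.

#### Approximation Algorithms

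Deshpande et al. [13] give a 3-approximation for evaluating a threshold function without error. Nielsen et al. [14] give a scheme for non-adaptive, unit-cost $k$-of-$n$ evaluation. The framework of Fu et al. [15] treats maximization problems whose state is nondecreasing and takes constantly many values. The posterior in our problem has neither property.

We borrow three ideas. Buying in blocks is from Bhalgat et al. [16]. Choosing a cheap scale at which to restart is from Sitters [17]. Counting budget splits over $O(\log n)$ classes is from Chekuri and Khanna [18].

#### MAB Mechanisms

Truthful bandit mechanisms are studied in [19, 20] and, for procurement, in [1, 21]. Our mechanism optimizes exactly over a bid-independent range, as in [22], and uses the payments of Archer and Tardos [23].

## 3 The Model

There is a set $\mathcal N$ of $n\ge2$ workers. The true label $y$ is uniform on $\{-1,1\}$. Worker $i$ has cost $c_i\ge0$ and reports a label $Y_i$ that equals $y$ with probability $q_i\in[\frac12,1]$. Labels are independent given $y$, and all inputs are rational.

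| Notation | Description |
|---|---|
| $p_i=1-q_i$ | Error probability of worker $i$ |
| $w_i=\ln(q_i/p_i)$ | Weight of worker $i$ |
| $X_i=yw_iY_i$ | Evidence for the truth: $w_i$ with probability $q_i$, otherwise $-w_i$ |
| $\beta_i=\ln\cosh(w_i/2)$ | Bhattacharyya information |
| $m_i=\min(w_i^2,1)$ | Truncated information; note that $\beta_i\ge m_i/10$ |
| $c(A),X(A),\beta(A),m(A)$ | Sums over a set $A$ |
| $\sigma=(S,\ell)$ | State: the set asked so far and the posterior log-odds $\ell=\sum_{i\in S}w_iY_i$ |

The constants $C,C_1,C_2,C_3$ and those in $O(\cdot)$ are absolute. We set $\operatorname{sgn}0=1$.

### 3.1 The Sequential Assured Accuracy Problem

A *protocol* $\pi$ asks distinct workers one after another, adaptively and possibly at random, and then outputs a label. Write $\mathrm{cost}(\pi)$ for its expected spending and $\mathrm{err}(\pi)$ for its error probability. For $\alpha\in(0,\frac12)$ and $\lambda>0$, define

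$$\mathrm{OPT}(\alpha)=\min\{\mathrm{cost}(\pi):\mathrm{err}(\pi)\le\alpha\},\qquad \mathrm{risk}_\lambda(\pi)=\mathrm{cost}(\pi)+\lambda\,\mathrm{err}(\pi).$$

As in [1], we assume that the whole crowd meets the target.

**Example 3.1.** Take two free workers with error $p$, one perfect worker of cost $1$, and $\alpha=p^2$. Every panel without the perfect worker has error at least $p$, so the best panel costs $1$. Calling him only when the other two disagree gives error $p^2$ at cost $2p(1-p)$.

### 3.2 A Lower Bound

The next proposition is a variant of the hardness result in [5]. It explains the slack in $\alpha$.

**Proposition 3.1.** *Deciding whether $\mathrm{OPT}(\alpha)=0$ is NP-hard under Turing reductions.*

**Proof:** Take some free workers and one perfect worker of cost $1$. Then $\mathrm{OPT}(\alpha)=0$ exactly when the Bayes error of the free workers is at most $\alpha$. Binary search therefore computes this error exactly.

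It is NP-complete to decide whether integers $u_1,\dots,u_k\ge2$ can be split into two parts with equal products [24]. Use the $u_i$ as the odds $q_i/p_i$ of the free workers. An extra worker with odds $1+1/(2\prod_iu_i)$ affects the Bayes decision only when the others tie. So he lowers the Bayes error if and only if the split exists. $\square$

### 3.3 Three Estimates

When $q_i<1$, we have

$$\mathbb P(Y_i=u\mid y)=\tfrac12\exp(yuw_i/2-\beta_i).\tag{1}$$

For two qualities, let $h(q,q')=1-\sqrt{qq'}-\sqrt{(1-q)(1-q')}$.

**Lemma 3.1.** *Suppose all $q_i<1$.*

*(a) For a fixed set $A$, $\mathbb P(X(A)\le\beta(A))\le e^{-\beta(A)/2}$.*

*(b) If a protocol started at any state asks the random set $A$ and ends with log-odds $\ell$, then $\mathbb P(\operatorname{sgn}\ell\ne y,\ \beta(A)\ge t)\le e^{-t}$.*

*(c) Suppose each request of a deterministic protocol is answered by a fresh substitute label, whose quality is determined by the past. If the values of $h$ between true and substitute qualities sum to at most $h_0$ on every path, then the two transcript laws given $y$ satisfy $\sum(\sqrt{\nu_y}-\sqrt{\nu'_y})^2\le2h_0$. Their total variation distance is at most $\sqrt{2h_0}$.*

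**Proof:** For (a), apply Markov's inequality using $\mathbb Ee^{-X_i/2}=e^{-\beta_i}$.

For (b), fix the protocol's coins. A transcript occurs together with the less likely label with probability at most $\sqrt{\nu_+\nu_-}$. By (1), this equals $2^{-|A|}e^{-\beta(A)}$. The numbers $2^{-|A|}$ sum to $1$ over transcripts.

For (c), backward induction on the decision tree shows that $\sum\sqrt{\nu_y\nu'_y}$ is at least the minimum over paths of $\prod(1-h)$. This is at least $1-h_0$. $\square$

We also use Esseen's inequality [25]. Let $Z_i$ be independent, and let $Z_i^*$ be the difference of two independent copies of $Z_i$. Then for $a>0$,

$$\sup_t\ \mathbb P\Big(\sum_iZ_i\in[t,t+a]\Big)\le C\Big(\sum_i\mathbb E\min\{(Z_i^*/a)^2,1\}\Big)^{-1/2}.\tag{2}$$

## 4 Non Strategic Version

In this section, qualities and costs are known.

**Definition 4.1 (Orderly protocol).** A *$\gamma$-partition* divides the workers into ordered classes of two kinds.

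* In a *light* class, any two workers satisfy $|w_i-w_j|\le\gamma\min(w_i,w_j,1)$. The class is ordered by nondecreasing cost.
* In a *heavy* class, every worker has $p_i\le\gamma^2/n$, and costs differ by a factor of at most $1+\gamma$. The class is ordered by nonincreasing weight.

A worker is light or heavy according to his class. A set is *orderly* if it meets each class in an initial segment. A protocol is orderly if the set it has asked is always orderly.

### 4.1 The ORD Algorithm

Fix $\varepsilon\le1/10$, and let $\gamma$ be given by Theorem 4.2 below.

**Algorithm 1: ORD**

1. **Round.** Give each perfect worker error probability $\varepsilon\alpha$. Lower all odds $q_i/p_i$ to integer powers of $z=1+\varepsilon/n$, and drop workers whose odds become $1$. A lower quality is emulated by flipping the label at random.
2. **Partition.** Group workers with $p_i\le\gamma^2/n$ into cost intervals of ratio $1+\gamma$, with one class for cost zero. Group the others into weight intervals, of ratio $1+\gamma$ below $1$ and of length $\gamma$ above $1$.
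3. **List sets.** Call a class *live at $t$* if it contains a cost in $(\varepsilon t/n,t]$. At most $L=O(\gamma^{-1}\log(n/\gamma))$ classes are live at any $t$. Let $t$ range over the powers of two between the least positive cost and $2c(\mathcal N)$. Assign integers $k_{\mathcal C}\ge0$ to the live classes, with sum at most $L/\varepsilon+L$. Each such choice defines a set, consisting of:
   * all workers of cost at most $\varepsilon t/n$;
   * the longest initial segment of each live class $\mathcal C$ that costs at most $k_{\mathcal C}\varepsilon t/L$.

   Let $\mathcal F$ contain these sets, the empty set and the set of free workers.
4. **Optimize.** Consider the decision process on states $(S,\ell)$ with $S\in\mathcal F$. An action either outputs a label or enlarges $S$ to another member of $\mathcal F$. Minimize expected cost subject to error at most $(1+C\varepsilon)\alpha$, using the linear program for occupation measures [26].

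For the soft problem, Step 4 minimizes $\mathrm{risk}_\lambda$, and Step 1 gives a perfect worker error $\min(\frac12,\varepsilon c_i/\lambda)$. An instance with a free perfect worker is trivial.

**Theorem 4.1.** *ORD runs in time $n^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length. It returns a protocol with*

$$\mathrm{cost}\le(1+C\varepsilon)\,\mathrm{OPT}(\alpha),\qquad \mathrm{err}\le(1+C\varepsilon)\,\alpha.$$

*Its soft version minimizes $\mathrm{risk}_\lambda$ within a factor $1+C\varepsilon$.*

The main work is in the following structure theorem.

**Theorem 4.2.** *For every $\varepsilon\le1/10$ there is $\gamma=2^{-O(1/\varepsilon)}\le\varepsilon/2$ with the following property. For every instance with qualities in $(\frac12,1)$, every $\gamma$-partition and every $\lambda>0$, some orderly protocol has $\mathrm{risk}_\lambda$ at most $1+20\varepsilon$ times the minimum over all protocols.*

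**Proof of Theorem 4.1, given Theorem 4.2:**

*Rounding.* An optimal protocol can stop after asking a perfect worker. So degrading such workers adds at most $\varepsilon\alpha$ to its error, or a factor $1+\varepsilon$ to its risk. Rounding the odds changes the probability of each transcript by a factor of at most $z^n\le e^\varepsilon$. Hence the rounded instance has a protocol with cost $c^\circ\le e^\varepsilon\mathrm{OPT}(\alpha)$ and error $\alpha^\circ\le e^{2\varepsilon}\alpha$.

*Ordering.* The pairs (cost, error) of randomized orderly protocols form a polytope. Suppose no point of it is coordinatewise at most $(1+20\varepsilon)(c^\circ,\alpha^\circ)$. Then a linear functional with nonnegative coefficients strictly separates the polytope from that quadrant. A small perturbation makes both coefficients positive. Taking their ratio as $\lambda$ contradicts Theorem 4.2.

*Passing to $\mathcal F$.* Let $S$ be orderly with $c(S)\in(t/2,t]$, where $t$ is a power of two. Let $\bar S\in\mathcal F$ be given by $k_{\mathcal C}=\lceil c(S\cap\mathcal C)L/(\varepsilon t)\rceil$. If $c(S)=0$, let $\bar S$ be the set of free workers. Then $S\subseteq\bar S$ and $c(\bar S)\le(1+4\varepsilon)c(S)$.

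Moreover, $\bar S$ grows with $S$. When $t$ increases, the grid of multiples of $\varepsilon t/L$ only becomes coarser. If a class ceases to be live, its members already in $\bar S$ now cost at most $\varepsilon t/n$, so they remain included.

Thus an orderly protocol can be run while always holding $\bar S$, with the same error and at most $1+4\varepsilon$ times the cost. Future labels depend on the history only through $(S,\ell)$, so its occupation measure is feasible in Step 4. The same argument covers the soft problem.

*Running time.* Each $t$ contributes $(1/\varepsilon)^{O(L)}$ sets, and there are polynomially many values of $t$. The log-odds are polynomially bounded integer multiples of $\ln z$. Transition probabilities are rationals of polynomial length, computed by convolution. $\square$

### 4.2 The Reducible Penalty

We now prove Theorem 4.2. A direct exchange argument is not available, because dominance between single experiments does not carry over to sequences of them [27]. In addition, small differences in weight can accumulate over many workers.

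Fix $\lambda$, and let $\varphi(x)=\lambda/(1+e^x)$. This is the expected penalty for an answer whose log-odds are $x$. For $b\ge0$, let

$$W_b(S,\ell)=\min_\pi\ \mathbb E\big[(\mathrm{spend}-b)^++\lambda\mathbf 1\{\text{wrong answer}\}\big],$$

where $\pi$ starts at $(S,\ell)$ and "spend" is its further spending. Thus $W_b$ is the optimal risk when the first $b$ units of spending are free. It is even in $\ell$. Put $V=W_0$. Define the *reducible penalty* $R_b$ and the reducible fraction $r_b$ by

$$R_b(S,x)=\varphi(x)-W_b(S,x)=\varphi(x)\,r_b(S,x).$$

For a state $\sigma=(S,\ell)$, write $\varphi(\sigma)=\varphi(|\ell|)$ and $R_b(\sigma)=R_b(S,|\ell|)$.

**Lemma 4.1.**

*(a) $W_b$ is nonincreasing in $b$, and $V\le W_b+b$.*

*(b) If a protocol leads from $\sigma$ to $\sigma'$, then $\mathbb EW_b(\sigma')\le W_b(\sigma)$. If it never spends more than $a$, then also $W_{a+b}(\sigma)\le\mathbb EW_b(\sigma')$.*

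*(c) The function $r_b(S,\cdot)$ takes values in $[0,1]$, is nonincreasing and is $1$-Lipschitz.*

*(d) If $D$ is disjoint from $S$, then*

$$r_b(S,x)\le\mathbb E\,r_b\big(S\cup D,\ x-X(D)\big)\le r_{b+c(D)}(S,x).$$

**Proof:** Part (a) is immediate.

For the first claim of (b), continue from $\sigma'$ by running the protocol that is optimal at $\sigma$, reading known labels for free. For the second, concatenate the given protocol with the one that is optimal at $\sigma'$.

For (c), let $u_\pi,v_\pi\ge0$ be the objective of $\pi$ given $y=-1$ and given $y=1$. Then $1-r_b=\min_\pi(u_\pi+e^xv_\pi)/\lambda$. This is nondecreasing in $x$, and it is at most $1$ because $\pi$ may answer $1$ at once. Its logarithm is $1$-Lipschitz, so it is $1$-Lipschitz itself.

For (d), let $x'$ be the log-odds after asking $D$. For any bounded $g$,

$$\mathbb E[\varphi(x')g(x')]=\lambda\,\mathbb E[\mathbf 1\{y=-1\}g(x')]=\varphi(x)\,\mathbb E\,g(x-X(D)).\tag{3}$$

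Apply this with $g=1$ and with $g=r_b(S\cup D,\cdot)$, and use (b). $\square$

### 4.3 The Exchange Lemma

The next lemma makes a protocol orderly within one cost scale. Here a protocol simply ends at a state, without giving an answer.

**Lemma 4.2.** *Let $0<\eta<1$ and $\gamma\le(\eta/C)^6$. Let $(S_0,\ell_0)$ be a state with $S_0$ orderly. Let $\pi$ be a deterministic protocol from this state that never spends more than $B>0$ and ends at $\sigma_\pi$. Then some orderly protocol $\rho$ from the same state, ending at $\sigma_\rho$, satisfies*

$$\mathbb E\big[\mathrm{spend}(\rho)+\min\{B,(R_B(\sigma_\rho)-\eta\varphi(\sigma_\rho))^+\}\big]\le\Phi+\eta B,$$

*where $\Phi=\mathbb E[\mathrm{spend}(\pi)+\min\{B,R_{4B}(\sigma_\pi)\}]$.*

**Proof:** Scale the costs and $\lambda$ so that $B=1$. Put $\delta=\eta/C$ and $K=\delta^{-3}$. Then $\gamma\le\delta^6$, and $\delta$ is below any absolute constant we need.

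The plan is to answer each request with the next worker of the same class. We then buy a few extra labels to make up for any lost weight.

**Step 0: Preliminaries.** Within a light class, each of $p_i$, $m_i$ and $w_i^2$ varies by a factor of at most $e^{2\gamma}$. The mean value theorem gives, for light classmates,

$$|p_i-p_j|\le2\gamma p_i,\qquad h(q_i,q_j)=O(\gamma^2p_im_i),\qquad |\beta_i-\beta_j|+|\mathbb EX_i-\mathbb EX_j|=O(\gamma m_i).\tag{4}$$

For heavy classmates, $h(q_i,q_j)\le\gamma^2/n$.

Let $A$ be a set of unasked workers. Its *orderly copy* $A'$ consists of the next $|A\cap\mathcal C|$ unasked workers of each class $\mathcal C$. We have $c(A')\le(1+\gamma)c(A)$, and $c(A')\le c(A)$ if $A$ is light.

We also use a knapsack fact. If $c(A)\le1$ and $g_i\in[0,1]$, then some subset of $A$ has cost at most $\delta$ and $g$-value at least $\delta g(A)-1$. To see this, drop the one fractional item from an optimal fractional solution.

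For $s\ge1$, let $v_s(i)=p_i\min(w_i^2/s^2,1)$ for light workers and $v_s(i)=0$ for heavy ones. Define

$$\kappa(s)=\max\{v_s(A):A\cap S_0=\emptyset,\ c(A)\le1\}.$$

This function is continuous and tends to $0$. In **Case I**, $\kappa(1)\le K$, and we set $s=1$. In **Case II**, $\kappa(1)>K$, and we choose $s>1$ with $\kappa(s)=K$. In both cases $\kappa(s)\le K$.

Call a light class *low* if it contains a weight at most $s$. Put $d_i=\mathbb EX_i$ in low classes and $d_i=w_i$ elsewhere. Given $A$ and its orderly copy $A'$, let $M$ be the sum of $m_i$ over the light members of $A\setminus A'$. Then

$$d(A')-d(A)\ge-C_1\gamma M,\qquad 2\beta(A')-2\beta(A)\ge-C_1\gamma M.\tag{5}$$

Indeed, in a light class we match $A\setminus A'$ with $A'\setminus A$ and use (4) or Definition 4.1. In a heavy class, $A'$ holds the largest available weights.

**Step 1: A coupling.** Suppose pairs $(i_t,j_t)$ of classmates are chosen one after another, depending only on the past. Suppose the $i_t$ are distinct, lie outside $S_0$ and cost at most $1$ in total. Draw independent uniform variables $\omega_t\in[0,1]$ and put

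$$E_t=\mathbf 1\{\omega_t\le p_{i_t}\},\quad E'_t=\mathbf 1\{\omega_t\le p_{j_t}\},\quad \tilde X_t=w_{i_t}(1-2E_t),\quad X'_t=w_{j_t}(1-2E'_t).$$

We claim that, with probability $1-O(\delta)$,

$$\sum_t(X'_t-\tilde X_t)\ge\sum_t(d_{j_t}-d_{i_t})-\delta s.\tag{6}$$

Consider the deviations $X'_t-\tilde X_t-(d_{j_t}-d_{i_t})$.

* In low classes they are martingale differences. By (4), the conditional variance is at most $4\mathbb E(w_{j_t}E'_t-w_{i_t}E_t)^2=O(\gamma s^2v_s(i_t))$. By Chebyshev's inequality, their sum is below $-\delta s/2$ with probability $O(\gamma K/\delta^2)=O(\delta)$.
* In the other light classes, $v_s(i)=p_i$. So $E_t=E'_t$ for all such $t$, except with probability $2\gamma K$. The deviations then total at most $2\gamma\sum E_t$ in absolute value. This has mean at most $2\gamma K$, so it exceeds $\delta/2$ with probability $O(\delta)$.
* In heavy classes all deviations vanish, except with probability $\gamma^2$.

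This proves (6).

**Step 2: The shadow run.** We construct an orderly protocol that first asks a fixed set $F$ with $c(F)\le\delta$. Write $S_1=S_0\cup F$. It then asks the orderly copy $A'$ of a random set $A$ outside $S_1$ with $c(A)\le1$. It also computes a sign $a$ and a number $x$. Let $\ell_2$ be the true log-odds after $F\cup A'$. The following will hold.

* (i) $\mathbb E[c(A)+\min\{1,R_3(S_1\cup A,x)\}]\le\Phi+O(\delta)$.
* (ii) With probability $1-O(\delta)$, $a\ell_2\ge x+\delta s-C_1\gamma M-3\delta$.
* (iii) $\mathbb P(a\ne y,\ M>\delta^{-2})=O(\delta)$.

*Case I.* Take $F=\emptyset$. Run $\pi$, answering each request with the label of the next unasked worker in the same class. Let $A$ be the requested set and $\ell$ the log-odds as $\pi$ computes them. Put $a=\operatorname{sgn}\ell$ and $x=|\ell|$.

By (4), Lemma 3.1(c) applies with $h_0=O(\gamma^2K)$. So the shadow run and the genuine run of $\pi$ are within $O(\delta)$ in total variation. It suffices to check (i)–(iii) under the genuine law. Property (i) holds because $R_3\le R_4$. Property (iii) follows from Lemma 3.1(b), since $\beta(A)\ge M/10$.

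For (ii), let $\xi_u=\ln(\nu'_u/\nu_u)$, evaluated at the transcript. By (1),

$$\xi_u=u(\ell_2-\ell)/2-\beta(A')+\beta(A).$$

Lemma 3.1(c) gives $\mathbb P(|\xi_y|>\delta)\le2h_0/(1-e^{-\delta/2})^2=O(\delta)$. Given the transcript, $y=a$ with probability at least $\frac12$. Therefore $\mathbb P(|\xi_a|>\delta)=O(\delta)$. When $|\xi_a|\le\delta$, (5) gives $a\ell_2\ge x-C_1\gamma M-2\delta$, which is (ii).

*Case II.* Apply the knapsack fact to a light set attaining $\kappa(s)$, and let $F$ be the orderly copy of the resulting subset. Then $c(F)\le\delta$ and $m(F)\ge v_s(F)\ge\delta^{-2}/4$. Ask $F$, let $\ell_1$ be the new log-odds, and put $a=\operatorname{sgn}\ell_1$. Lemma 3.1(b) gives $\mathbb P(a\ne y)=O(\delta)$, and hence (iii).

Define

$$H(u)=\min\ \mathbb E\big[c(A)+\min\{1,R_3(S_1\cup A,\ u+X(A))\}\big].$$

The minimum is over adaptive procedures that inspect the variables $X_i$, $i\notin S_1$, at total cost at most $1$. By Lemma 4.1(c), $H$ is nonincreasing with values in $[0,1]$.

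We first show that $\mathbb EH(y\ell_1)\le\Phi+O(\delta)$. Write $\sigma_\pi=(S,\ell)$, and let $\ell^+$ be the log-odds given $S\cup F$. Given $y$ and the labels of $F$, the protocol $\pi$ is an admissible procedure for $H(y\ell_1)$, and it ends at $(S\cup F,y\ell^+)$. By Lemma 3.1(b), $y\ell^+=|\ell^+|$ except with probability $O(\delta)$. Also,

$$R_3(S\cup F,|\ell^+|)\le R_3(S\cup F,\ell^+\operatorname{sgn}\ell).$$

By (3) and Lemma 4.1(d), the right side has conditional mean at most $R_4(\sigma_\pi)$ given the transcript of $\pi$. Jensen's inequality for $\min\{1,\cdot\}$ now gives the bound.

Next, $y\ell_1=y\ell_0+X(F)$. By (2), $X(F)$ lies in any interval of length $2s$ with probability $O(v_s(F)^{-1/2})=O(\delta)$. Since $H$ is monotone with total variation at most $1$,

$$\mathbb EH(y\ell_1-2s)\le\mathbb EH(y\ell_1)+O(\delta)\le\Phi+O(\delta).\tag{7}$$

Now run the procedure that is optimal for $H(a\ell_1-2s)$. When it requests $i_t$, ask the next classmate $j_t$. Draw $\omega_t$ uniformly from $[0,p_{j_t}]$ if $Y_{j_t}\ne a$, and from $(p_{j_t},1]$ otherwise. Feed the procedure the value $\tilde X_t$ of Step 1. Let $A$ be the requested set, and put $x=a\ell_1-2s+\sum_t\tilde X_t$.

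On the event $a=y$, this is exactly the coupling of Step 1. So (7) gives (i). On the same event, $a\ell_2-x=2s+\sum_t(X'_t-\tilde X_t)$. So (5) and (6) give (ii).

**Step 3: Extra labels.** If $M\le\delta^{-2}$, put $D=\emptyset$ and note that $2C_1\gamma M\le\delta$.

Otherwise, apply the knapsack fact with values $m_i$ to the light members of $A\setminus A'$, none of whom has been asked. Ask the orderly copy $D$ of the resulting subset. Then $c(D)\le\delta$ and

$$\beta(D)\ge\delta M/40\ge\max\{2C_1\gamma M,\ 1/(40\delta)\}.$$

This completes $\rho$. It ends at $\sigma_\rho=(S',\ell')$ with $S'=S_1\cup A'\cup D$, and it spends at most $c(A)+3\delta$. Put $x'=a\ell'$. By (ii), (iii) and Lemma 3.1(a), with probability $1-O(\delta)$,

$$x'\ge x+\delta s+C_1\gamma M-4\delta.\tag{8}$$

**Step 4: Comparing the end states.** Fix an outcome that satisfies (8), and let $U=S'\cup A$. Since $c(A'\cup D)\le2$, Lemma 4.1(d) gives

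$$r_1(S',x')\le\mathbb E\,r_1\big(U,\ x'-X(A\setminus(A'\cup D))\big),$$

$$r_3(S_1\cup A,x)\ge\mathbb E\,r_1\big(U,\ x-X((A'\cup D)\setminus A)\big).$$

The expectations are over fresh copies of the $X_i$. Couple the copies on $A\setminus A'$ with those on $A'\setminus A$ as in Step 1, and draw those on $D\setminus A$ independently. The first argument of $r_1(U,\cdot)$ exceeds the second by

$$x'-x+X(A'\setminus A)-X(A\setminus A')+X(D).$$

By (5), (6), (8) and Lemma 3.1(a), this is at least $-4\delta$ with probability $1-O(\delta)$. Lemma 4.1(c) then yields

$$r_1(S',x')\le r_3(S_1\cup A,x)+C_2\delta.$$

Take $C\ge C_2$. Since (8) implies $\varphi(x')\le e^{4\delta}\varphi(x)$, we get

$$R_1(S',x')-\eta\varphi(x')\le e^{4\delta}R_3(S_1\cup A,x).$$

The left side equals $(1-\eta)\varphi(x')-W_1(S',x')$, so it does not increase when $x'$ is replaced by $|x'|=|\ell'|$. Outcomes that violate (8) contribute $O(\delta)$ to the capped expectation in the lemma. By (i), that expectation is at most $\Phi+O(\delta)$, which is at most $\Phi+\eta$ for large $C$. $\square$

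### 4.4 Combining the Scales

Put $J=\lceil1/\varepsilon\rceil$, $\Lambda=5^{J+2}$, $\eta=\varepsilon/\Lambda^2$ and $\gamma=(\eta/C)^6$.

**Lemma 4.3.** *Let $\sigma$ be a state with an orderly set, let $t>0$, and put $G=V(\sigma)-W_{\Lambda t}(\sigma)$. There is an orderly protocol from $\sigma$ that ends at a state $\sigma'$ and declares "stop" or "continue", such that*

$$\mathbb E\big[\mathrm{spend}+\mathbf 1_{\rm stop}(1-\eta)\varphi(\sigma')+\mathbf 1_{\rm continue}V(\sigma')\big]\le V(\sigma)+3\varepsilon G+\eta\Lambda t,\tag{9}$$

$$t\,\mathbb P(\mathrm{continue})\le G/4+\eta t.\tag{10}$$

**Proof:** Let $Z$ be the spending of a deterministic protocol $\pi^*$ that attains $V(\sigma)$. Using $\pi^*$ in the definition of $W_{\Lambda t}$ shows that $\mathbb E\min(Z,\Lambda t)\le G$.

Consider the $J$ values $B=5^jt$ with $2\le j\le J+1$. Over these values, $B\,\mathbb P(Z>B)$ sums to at most $\frac54G$, and $W_B(\sigma)-W_{5B}(\sigma)$ sums to at most $G$. So one of them satisfies

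$$B\,\mathbb P(Z>B)+W_B(\sigma)-W_{5B}(\sigma)\le3\varepsilon G.$$

Let $\pi$ be $\pi^*$, halted just before its spending would exceed $B$. If $Z\le B$, then stopping is optimal at $\sigma_\pi$, so $V(\sigma_\pi)=\varphi(\sigma_\pi)$. In all cases, therefore,

$$\min\{B,R_{4B}(\sigma_\pi)\}\le V(\sigma_\pi)-W_{4B}(\sigma_\pi)+B\,\mathbf 1\{Z>B\}.$$

Since $V(\sigma)=\mathbb E[\mathrm{spend}(\pi)+V(\sigma_\pi)]$, Lemma 4.1(b) gives

$$\Phi\le V(\sigma)-W_{5B}(\sigma)+B\,\mathbb P(Z>B)\le V(\sigma)-W_B(\sigma)+3\varepsilon G.\tag{11}$$

Run the protocol $\rho$ of Lemma 4.2. Declare "stop" if $R_B(\sigma')-\eta\varphi(\sigma')\le B$, and "continue" otherwise. In either case, the terminal term of (9) is at most

$$W_B(\sigma')+\min\{B,(R_B(\sigma')-\eta\varphi(\sigma'))^+\}.$$

Now (9) follows from $\mathbb EW_B(\sigma')\le W_B(\sigma)$, Lemma 4.2 and (11). Also $B\,\mathbb P(\mathrm{continue})\le\Phi+\eta B\le2G+\eta B$. Since $B\ge25t$, this gives (10). $\square$

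**Proof of Theorem 4.2:** Let $V_0=V(\emptyset,0)>0$ and $t_k=\Lambda^kV_0$. In stage $k=0,1,\dots$, run the protocol of Lemma 4.3 with $t=t_k$ from the current state $\sigma_k$. On "stop", output the more likely label. Once $\eta t_k\ge c(\mathcal N)$, instead ask all remaining workers in class order and stop. This final stage also satisfies (9) and (10).

Let $I_k$ indicate that stage $k$ is reached, and define

$$\Gamma=\sum_k\mathbb E\big[I_k\,(V(\sigma_k)-W_{t_{k+1}}(\sigma_k))\big],\qquad \Theta=\sum_kt_{k-1}\,\mathbb EI_k .$$

Put $u_k=\mathbb E[I_kW_{t_{k-1}}(\sigma_k)]$. By Lemma 4.1(b), we have $u_0,u_1\le V_0$ and $\mathbb E[I_kW_{t_{k+1}}(\sigma_k)]\ge u_{k+2}$. Using $V\le W_{t_{k-1}}+t_{k-1}$,

$$\Gamma\le\Theta+\sum_k(u_k-u_{k+2})\le\Theta+2V_0 .$$

Summing (10) gives

$$\Theta\le V_0+\Gamma/4+\eta\Lambda\Theta\le V_0+\Gamma/4+\Theta/4.$$

Hence $\Theta\le3V_0$ and $\Gamma\le5V_0$. Finally, summing (9) gives

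$$(1-\eta)\,\mathrm{risk}_\lambda\le V_0+3\varepsilon\Gamma+\eta\Lambda^2\Theta\le(1+18\varepsilon)V_0 .$$

So $\mathrm{risk}_\lambda\le(1+20\varepsilon)V_0$. $\square$

## 5 Strategic Version

### 5.1 The Model

There are now $T$ independent tasks, the qualities are unknown, and the costs $c_i\in[0,1]$ are private. Each worker submits one bid $\hat c_i\in[0,1]$. If he performs $\mathcal A_i$ tasks and is paid $\mathcal P_i$, his utility is $\mathcal P_i-c_i\mathcal A_i$. As in [1], the true label is revealed after a task, and a known rule for aggregating the whole crowd meets the target.

A mechanism is *ex-post incentive compatible* if truthful bidding is optimal for all bids of the others and all realizations of the labels and coins. It is *ex-post individually rational* if truthful bidding never gives negative utility. Both properties hold when $\mathcal A_i$ is nonincreasing in $\hat c_i$ for each realization and the payments are as follows [23]:

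$$\mathcal P_i=\hat c_i\mathcal A_i(\hat c)+\int_{\hat c_i}^1\mathcal A_i(u,\hat c_{-i})\,du.\tag{12}$$

The family $\mathcal F$ depends on the costs, so we do not claim that ORD is monotone. The mechanism instead uses blocks of equal information, which do not depend on the bids.

### 5.2 The ORD-S Mechanism

Fix a small $\delta>0$, and put $\gamma=\delta^3$.

**Algorithm 2: ORD-S**

1. **Explore.** Give the first $N=\min\{T,\lceil n^4\delta^{-12}\ln(2n/\mu)\rceil\}$ tasks to everyone. Estimate the qualities, clipped to $[\frac12,1]$. Put $T'=T-N$.
2. **Build a model.** Cap the estimates at $1-\gamma^2/n$, lower their odds to powers of $1+\gamma^2/n$, and drop workers of weight zero. Call the result $\bar q$. Divide the remaining workers into $L=O(\gamma^{-1}\log(n/\gamma))$ classes satisfying the weight condition for light classes. By random flips, lower each modelled weight to the least weight $w_{\mathcal C}$ in its class.
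3. **Fix the range.** Put $k_{\mathcal C}=\lceil\gamma^2/(L\min(w_{\mathcal C}^2,1))\rceil$. A *block protocol* fixes an order on each class and buys it in consecutive blocks of $k_{\mathcal C}$ workers. It buys at most $L\gamma^{-2}(10\ln(1/\delta)+1)$ blocks in all. The range consists of all block protocols with modelled error at most $\alpha+C_3\delta$. If the range is empty, give all tasks to everyone and pay by (12).
4. **Optimize.** Round the bids up to multiples of $1/(nT)$, obtaining $b$. With deterministic tie-breaking, choose a protocol in the range that minimizes $\sum_ib_ix_i$. Here $x_i$ is the modelled probability of asking worker $i$.
5. **Set quotas.** Put $Q_i=0$ if $x_i<\delta/n$. Otherwise put
$$Q_i=\min\big\{T',\ \lceil(1+\delta)^2T'x_i+2\delta^{-1}\ln(n/\delta)\rceil\big\}.$$
6. **Exploit.** Run the protocol on each remaining task. If it needs a worker whose quota is spent, answer arbitrarily. A worker whose unspent quota equals the number of tasks left receives all of them. Pay by (12).

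The quotas make $\mathcal A_i$ equal to $N+Q_i$, whatever labels appear in Step 6.

### 5.3 Analysis of ORD-S

**Lemma 5.1.** *Suppose $\pi$ is run on substitute labels. Suppose that, for each value of its coins, the law of $y$ and the transcript changes by at most $\tau^2\le1$ in total variation. Halt with an arbitrary answer once the transcript is more than $1+\tau$ times as likely as with genuine labels. Then the requested workers have expected total cost at most $(1+\tau)\mathrm{cost}(\pi)$, and the error is at most $\mathrm{err}(\pi)+3\tau$.*

**Proof:** Each request is made at a node reached with at most $1+\tau$ times its genuine probability. Let $P$ and $P'$ be the genuine and substitute probabilities of the halting event. Then $(1+\tau)P\le P'\le P+\tau^2$, so $P'\le2\tau$. $\square$

**Lemma 5.2.** *Suppose every estimate is within $\delta^6/n^2$ of the true quality. Then the range contains a protocol with*

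$$\sum_ib_ix_i\le(1+\delta)^{-2}\,\mathrm{OPT}_b(\alpha),$$

*where $\mathrm{OPT}_b$ refers to the true qualities and the costs $b$.*

**Proof:** Start with an optimal protocol and modify it four times.

First, run it with qualities $\bar q$, using fair coins for dropped workers. Since $\sum_i|q_i-\bar q_i|=O(\gamma^2)$, Lemma 5.1 applies with $\tau=O(\delta)$.

Second, stop and output the more likely label as soon as the asked set $A$ has $\beta(A)\ge\ln(1/\delta)$. By Lemma 3.1(b), this adds at most $\delta$ to the error. Every path now has $m(A)\le10\ln(1/\delta)+1$.

Third, answer the first $k_{\mathcal C}-1$ requests in class $\mathcal C$ with fair coins. Answer later requests with modelled labels, bought in blocks, cheapest workers first. After $r$ requests in the class we have bought $k_{\mathcal C}\lfloor r/k_{\mathcal C}\rfloor\le r$ workers. These cost no more than the requested ones, and the limit on blocks in Step 3 is respected.

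Along any path, the fair coins contribute $O(\sum_{\mathcal C}(k_{\mathcal C}-1)\min(w_{\mathcal C}^2,1))=O(\gamma^2)$ to the sum of $h$. By (4), the other substitutions contribute $O(\gamma^2m(A))$. So Lemmas 3.1(c) and 5.1 apply with $\tau=O(\delta)$.

The cost is now at most $(1+O(\delta))\mathrm{OPT}_b(\alpha)$. Fourth, with a suitable probability $O(\delta)$, answer without asking anyone. This gives the stated cost, with error at most $\alpha+C_3\delta$. $\square$

**Theorem 5.1.** *ORD-S is ex-post incentive compatible and ex-post individually rational. It runs in time $n^{\mathrm{poly}(1/\delta)}$ times a polynomial in $T$ and the input length. Under truthful bids, with probability at least $1-\mu$ over the exploration phase, every later task has error probability at most $\alpha+O(\delta)$, and*

$$\sum_ic_i\mathcal A_i\le T\cdot\mathrm{OPT}(\alpha)+O\big(n^5\delta^{-12}\ln(2n/\mu)\big).$$

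*The exploration tasks have error probability at most $\alpha$.*

**Proof:**

*Incentives.* The range does not depend on the bids. Suppose $x$ and $x'$ are optimal for rounded bids that differ only in $b_i<b'_i$. Adding the two optimality inequalities gives $x_i\ge x'_i$. Hence $\mathcal A_i=N+Q_i$ is nonincreasing in $\hat c_i$ for every realization. The integral in (12) has at most $nT$ pieces, each computable from the exploration data.

*Running time.* In the model, classmates are interchangeable, and earlier positions are used at least as often as later ones. So the cheapest-first order is optimal. There are $(1/\delta)^{O(L)}$ vectors of block counts and polynomially many log-odds. Step 4 is therefore solved exactly by a linear program, as in ORD.

*Cost.* By Hoeffding's inequality, the hypothesis of Lemma 5.2 holds with probability $1-\mu$ whenever $T'>0$. We have $c\le b$ and $\mathrm{OPT}_b(\alpha)\le\mathrm{OPT}(\alpha)+1/T$. So the total cost is at most

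$$nN+T\cdot\mathrm{OPT}(\alpha)+1+n\big(2\delta^{-1}\ln(n/\delta)+1\big).$$

*Accuracy.* Exploration tasks meet the target by assumption. On a later task, the real and modelled laws differ by at most $\delta^2/n$ in total variation. Without quotas, the error is therefore at most $\alpha+O(\delta)$.

The task needs some worker with $x_i<\delta/n$ with probability at most $2\delta$. Any other worker is needed with probability at most $(1+\delta)x_i$, independently across tasks. By Bernstein's inequality, his total demand exceeds $Q_i$ with probability at most $\delta/n$. So quotas add at most $3\delta$ to the error of each task. $\square$

*Remark.* With $\mu=1/T$, the expected regret is $O(\ln T)$ for fixed $n$ and $\delta$. The tolerance $\delta$ plays the role of the accuracy range in [1, Section 6.3]. The benchmark is the best sequential protocol, which by Example 3.1 can be arbitrarily cheaper than the best panel.

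## 6 Practical Aspects

The running times above establish tractability, but they are not practical for small $\varepsilon$ or $\delta$, and we report no experiments. The linear program in ORD can be solved over any smaller family of sets. Its error constraint is exact, so a feasible solution keeps the accuracy guarantee, and only the cost guarantee is affected.

Some platforms require a task to be posted to all its workers at once. For that setting, [1] calls for monotone approximation algorithms and gives one for a linear surrogate. The next proposition gives a scheme for every error function $f_S(q)$ that is nonincreasing in each quality and depends only on the multiset of qualities in $S$. This includes the exact errors of majority voting and Bayesian voting. The rounding of sorted costs follows [18, 28].

**Proposition 6.1.** *Suppose bids lie in $[2^{-k},1]$ and some panel satisfies $f_S(q)<\alpha$. For each fixed $\varepsilon\le\frac12$, a deterministic monotone rule hires a set containing such a panel, at cost within $1+3\varepsilon$ of the cheapest panel. It uses $\mathrm{poly}(n,k)$ operations and evaluations of $f$.*

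**Proof:** Divide the positions $1,\dots,n$ into $L=O(\varepsilon^{-1}\log n)$ groups, starting at $r_1=1$ and $r_{j+1}=r_j+\lceil\varepsilon r_j\rceil$. A *price list* has $n$ entries and is constant on each group. Its group totals are multiples of $\varepsilon t/L$ summing to at most $3t$, for some power of two $t\in[2^{-k},2n]$. There are polynomially many lists.

Go through the lists in a fixed order of nondecreasing total. For each list, scan the workers in a fixed order of nonincreasing quality. Keep a worker if those kept can still be matched to distinct entries that cover their bids. Hire the first set whose $j$ best members satisfy the constraint for some $j$.

The matchable sets form a matroid, so the greedy set dominates every matchable set in sorted quality [29]. A list therefore succeeds whenever some feasible panel can be matched to it.

For the cost bound, sort the costs of the cheapest panel in nonincreasing order and pad with zeros. Raise each entry to the first entry of its group. The number of entries above any threshold grows by a factor of at most $1+\varepsilon$, and so does the total. Take $t$ between the optimum and twice the optimum, and round the group totals up. This gives a successful list within a factor $1+3\varepsilon$.

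For monotonicity, let a hired worker lower his bid. The old list still succeeds and still keeps him. If an earlier list now succeeds without him, its set was matchable before, so that list would already have succeeded. Hence he is still hired. $\square$

## 7 Summary and Future Work

We showed that the cheapest way to obtain a target accuracy from a heterogeneous crowd can be approximated arbitrarily well in polynomial time. The comparison is with all adaptive protocols, under the true error probability, at every accuracy level. With a fixed additive tolerance, the same benchmark can be learned and procured truthfully.

Three questions remain open. The first is whether a truthful mechanism can achieve relative error $1+\varepsilon$ in polynomial time when $\alpha$ is part of the input; Theorem 5.1 gives this only for fixed $\alpha$. The second is whether the dependence on $\varepsilon$ can be moved out of the exponent of $n$. The third is whether Theorem 4.2 extends to workers whose quality depends on the true label, or to more than two labels.
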